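\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\St}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convd}{\Rightarrow}
\newcommand{\rise}[2]{#1^{\overline{#2}}}
\DeclareMathOperator{\Var}{Var}
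\title{Nonuniversality of the Hill Estimator\\
in Linear Preferential Attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the limit law of the Hill estimator in linear preferential
attachment depends on how a new vertex selects the endpoints of its
$m\ge2$ edges. The attachment weight is $d+\delta$ with fixed
$\delta>-m$, the estimand is $\alpha=m/(2m+\delta)$, and the estimator
uses a deterministic number $k_n\to\infty$ of degrees with
$\sqrt{k_n}(k_n/n)^\alpha\to0$. For sequential attachment it is known
to be asymptotically normal with a variance $V_m<\alpha^2$. When the
endpoints are drawn without replacement, we prove that this limit
persists if and only if $\alpha<3/4$. For $\alpha>3/4$ the error has
exact order $k_n^{2\alpha-2}$ and a positive random limit, and no
deterministic centering restores the rate $\sqrt{k_n}$. We then consider
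all conventions that allocate edges in exact proportion to the weights
on average and obey a moment bound on parallel edges. If the convention
may depend on $n$, the possible limiting variances form exactly an
interval $[V_m^-,mV_m]$ with $V_m^->0$. Its upper end is attained by a
fixed convention and exceeds $\alpha^2$ whenever $m\ge3$. Every interior
value occurs with ordered degrees contiguous to those of sequential
attachment, so no standard error based on the ordered degrees is
consistent over this class.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the model of \citet{ba}, each arriving vertex connects to $m$ older
vertices, which it selects with probabilities proportional to their
degrees. For $m\ge2$ this description does not determine the graph. The
endpoints may be drawn with or without replacement, the degrees may be
updated between draws, and the draws may be dependent. With weight
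$d+\delta$, the usual conventions all give a degree law with probability
exponent $\tau=3+\delta/m$, and they share a local limit
\citep{bbcs,ghhr}. The estimator of \citet{hill} is a standard way to
recover $\alpha=1/(\tau-1)$ from the $k$ largest degrees. We ask whether
its sampling distribution is equally insensitive to the convention.

\citet{wangresnick} established consistency of the estimator for $m=1$.
\citet{wang} obtained a normal limit at rate $\sqrt k$ for every
$m\ge1$ and $\delta>-m$ when the edges are added sequentially and
parallel edges are allowed. The variance $V_m$ lies below the value
$\alpha^2$ for independent data, and substitution of the estimate gives
a consistent standard error. That paper leaves other conventions open.
\citet{wang2} treats larger ranks and a threshold chosen from the data,
again with sequential attachment as the preferential attachment model.

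\citet{br} pointed out that the marginal attachment probabilities leave
the joint law of the endpoints unspecified, and that this freedom can
change the number of triangles. \citet{se} relate the conventions to
designs for sampling with unequal probabilities. They observe that
common software draws the endpoints one by one without replacement,
which makes the inclusion probabilities only approximately proportional
to the weights, and they compare the designs by simulation. We show that
both the approximation and the unspecified joint law can change the
limit distribution of the Hill estimator.

For sampling without replacement, Theorem~\ref{thm:simple} gives a
transition at $\tau=7/3$. Above this value the normal limit of
\citet{wang} remains valid. Below it the rate is slower, the limit is a
positive random variable, and the normal confidence interval has
coverage tending to zero. For conventions with exactly proportional
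means and few parallel edges, Theorem~\ref{thm:range} gives the best
possible lower and upper bounds on the limiting variance. By
Corollary~\ref{cor:iid}, the variance can exceed $\alpha^2$ for every
$m\ge3$ and every $\delta$, even when each individual degree process has
the same law as under sequential attachment. Theorem~\ref{thm:contiguity}
shows that, when the convention may depend on the sample size, no
statistic of the ordered degrees estimates this variance consistently.

The proofs rest on one expansion of the estimator into a martingale and
a drift. From \citet{wang} we take the ideas of propagating the terminal
statistic backward in time, comparing degrees with pure-birth processes,
and linearizing at the random threshold. The argument there uses the
Markov property of a single degree and a closed recursion for the
expected degree counts, and neither is available here. We instead
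enclose the statistic between two birth-process predictions with
different deterministic clocks, chosen so that the drift at late times
has a known sign.

The conventions and results are presented in Section~\ref{sec:model}.
Section~\ref{sec:expansion} derives the expansion,
Section~\ref{sec:proofs} deduces the theorems, and
Section~\ref{sec:discussion} comments on their scope.
Appendix~\ref{sec:birth} lists the birth-process formulas, and
Appendix~\ref{sec:values} contains the variance calculations.

\section{Model and results}\label{sec:model}
\subsection{Attachment conventions}
The integer $m\ge2$ and the offset $\delta>-m$ are fixed. As in
\citet{wang}, put
\[
 p=2+\frac\delta m,\qquad \alpha=\frac1p,\qquad r=m+\delta=m(p-1),
 \qquad \beta^p=\frac{\Gamma(r+p)}{\Gamma(r)}.
\]
The graph starts from a fixed seed on $\{1,\ldots,t_0\}$, $t_0\ge2$,
whose degrees are at least $m$. In step $t\ge t_0$, vertex $t+1$ is
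joined to $J_{t,1},\ldots,J_{t,m}\in\{1,\ldots,t\}$. Let $\F_t$ be the
history before this step and $D_v(t)$ the degree of $v\le t$ at that
moment. Define
\[
 X_v(t)=D_v(t)+\delta,\qquad W_t=\sum_{v\le t}X_v(t),\qquad
 \rho_v(t)=\frac{X_v(t)}{W_t},\qquad Z_v(t)=\#\{i:J_{t,i}=v\}.
\]
The weights $X_v(t)$ belong to $\St=\{r,r+1,\ldots\}$, and $W_t-mpt$ is
constant. A \emph{convention} specifies the conditional law of
$(J_{t,1},\ldots,J_{t,m})$ given $\F_t$. Under \emph{sequential
attachment}, $J_{t,i}=v$ has conditional probability
$(X_v(t)+\#\{j<i:J_{t,j}=v\})/(W_t+i-1)$.

With $D_{(1)}\ge\cdots\ge D_{(n)}$ denoting the ordered degrees at time
$n$, set
\[
 \widehat\alpha_n=\frac1k\sum_{j=1}^k\log\frac{D_{(j)}}{D_{(k+1)}},
 \qquad T_n=\sqrt k\,(\widehat\alpha_n-\alpha).
\]
Throughout, $k=k_n$ is deterministic and
\begin{equation}\label{eq:rate}
 k\to\infty,\qquad \sqrt k\,(k/n)^\alpha\to0.
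\end{equation}
For sequential attachment started from two vertices joined by $m$ edges,
\citet[Theorem 2.1 and Corollary 2.2]{wang} proves that
$T_n\convd N(0,V_m)$, where
\begin{equation}\label{eq:Vm}
 V_m=\alpha^2\{1-2(1+m^{-1})I_{1/2}(r+p,r)\}\in(0,\alpha^2)
\end{equation}
and $I_x(a,b)$ is the $\mathrm{Beta}(a,b)$ distribution function. The
associated confidence interval is
\begin{equation}\label{eq:interval}
 \widehat\alpha_n\pm z\,(\widehat V_n/k)^{1/2},
\end{equation}
where $z$ is a normal quantile and $\widehat V_n\le1$ is the plug-in
estimate of $V_m$. We write $\cN$ for a standard normal variable, $\Phi$
for its distribution function, and $G_x$ for a Gamma variable with shape
$x$ and unit scale.

\subsection{Sampling without replacement}
Suppose that the seed is a simple graph, so that $t_0\ge m+1$. Under
\emph{sampling without replacement}, $J_{t,i}$ is drawn from the vertices
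other than $J_{t,1},\ldots,J_{t,i-1}$ with probability proportional to
$X_v(t)$. The graph then remains simple. For $p<2$, define
\[
 c_{m,\delta}=\frac{(m-1)\,\beta^{p-2}\,\Gamma(r+2-p)}
                   {2(2-p)(mp)^2\,\Gamma(r)}>0.
\]

\begin{theorem}\label{thm:simple}
Assume sampling without replacement and~\eqref{eq:rate}. If
$\alpha\ge3/4$, the limit
$Y=\lim_{t\to\infty}t^{-2\alpha}\sum_{v\le t}D_v(t)^2$ exists in
$(0,\infty)$ almost surely and is not constant. Moreover:
\begin{enumerate}
\item[(i)] if $\alpha<3/4$, then $T_n\convd N(0,V_m)$;
\item[(ii)] if $\alpha=3/4$, then
$T_n\convd\sqrt{V_m}\,\cN+c_{m,\delta}Y$, with $\cN$ and $Y$ independent;
\item[(iii)] if $\alpha>3/4$, then
$k^{2-2\alpha}(\widehat\alpha_n-\alpha)\convp c_{m,\delta}Y$.
\end{enumerate}
\end{theorem}

The value $\alpha=3/4$ corresponds to $\delta=-2m/3$ and $\tau=7/3$.
Because $Y$ is random, knowledge of the parameters does not suffice to
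remove the bias.

\begin{corollary}\label{cor:simple}
In case (ii), the limit of $T_n$ is not normal. In case (iii), there is
no deterministic sequence $c_n$ for which $\sqrt k(\widehat\alpha_n-c_n)$
is tight, and the interval~\eqref{eq:interval} covers $\alpha$ with
probability tending to zero.
\end{corollary}

\begin{proof}
By Cram\'er's decomposition theorem, a normal limit in (ii) would make
the positive nonconstant variable $Y$ normal. In (iii), tightness would
give $k^{2-2\alpha}(c_n-\alpha)\convp c_{m,\delta}Y$, so $Y$ would be
constant. The last assertion holds because $T_n\convp\infty$.
\end{proof}

\subsection{Proportional conventions}
Call a convention \emph{proportional} with constant $K$ if, for all
$t\ge t_0$ and $v\le t$,
\begin{equation}\label{eq:proportional}
 \E[Z_v(t)\mid\F_t]=m\rho_v(t),\qquad
 \E[Z_v(t)\{Z_v(t)-1\}\mid\F_t]\le K\rho_v(t)^2.
\end{equation}
Sequential attachment and independent draws satisfy this with
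$K_0=m(m-1)(1+1/r)$. Any rule that selects $m$ distinct vertices with
inclusion probabilities $m\rho_v(t)$ satisfies it with $K=0$. Examples
with $\delta=0$ are attachment to both ends of a uniform edge \citep{dms}
and to the three corners of a uniform face of a triangulated sphere, as
in random Apollonian networks \citep{zyw}. By a \emph{proportional
sequence} we mean a choice of one proportional convention for each $n$,
with a common seed and a common $K$.

The limiting law of the weights and its size-biased version are
\begin{equation}\label{eq:pi}
 \pi_x=p\beta^p\frac{\Gamma(x)}{\Gamma(x+p+1)},\qquad
 q_x=\frac{x\pi_x}{mp},\qquad x\in\St.
\end{equation}
The effect on $k\widehat\alpha_n$ of an edge received near time $uk$ by
a vertex of weight $x$ will turn out to be
\begin{equation}\label{eq:xi}
 \xi_u(x)=\frac{\PP(G_x>a)}x-\alpha\frac{a^xe^{-a}}{\Gamma(x+1)},
 \qquad a=\beta u^\alpha.
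\end{equation}
For $\bx\in\St^m$, put $\Xi_u(\bx)=\sum_i\xi_u(x_i)$. Let $\cC$ be the
set of laws on $\St^m$ whose $m$ marginals all equal $q$, and define
\begin{equation}\label{eq:Vminus}
 \sigma_-^2(u)=\min_{\kappa\in\cC}\Var_\kappa(\Xi_u),\qquad
 V_m^-=\int_0^\infty\sigma_-^2(u)\dd u.
\end{equation}
Minimizing the variance of a sum with given marginals is the problem
behind the notion of complete mixability \citep{wangwang}.

\begin{theorem}\label{thm:range}
Assume~\eqref{eq:rate}. Then $0<V_m^-<V_m$, and the following hold.
\begin{enumerate}
\item[(i)] For every proportional sequence, $T_n$ is tight. Each
subsequential limit $T$ satisfies
\begin{equation}\label{eq:convex}
 \E\varphi\bigl((V_m^-)^{1/2}\cN\bigr)\le\E\varphi(T)
 \le\E\varphi\bigl((mV_m)^{1/2}\cN\bigr)
\end{equation}
for all convex $\varphi:\R\to\R$. In particular, $\E T=0$ and
$V_m^-\le\Var T\le mV_m$.
\item[(ii)] For every $\sigma^2\in[V_m^-,mV_m]$ there is a proportional
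sequence with $T_n\convd N(0,\sigma^2)$ in which each single degree
process $D_v(\cdot)$ has the same law as under sequential attachment.
If $\sigma^2\ge V_m$, one convention, depending on neither $n$ nor $k$,
suffices.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iid}
For every $m\ge3$ and $\delta>-m$,
$mV_m>\max\{1,\sqrt m-1\}\,\alpha^2$. Under~\eqref{eq:rate}, a fixed
proportional convention therefore gives a normal limit with a larger
variance than for independent observations.
\end{corollary}

The restriction $m\ge3$ cannot be dropped. For $m=2$ and $\delta=0$,
\eqref{eq:Vm} gives $mV_m=7/32<\alpha^2$, so in that case every
proportional convention retains a variance reduction.

Recall that laws $\PP_n'$ are contiguous to laws $\PP_n$ if
$\PP_n(E_n)\to0$ implies $\PP_n'(E_n)\to0$.

\begin{theorem}\label{thm:contiguity}
Assume~\eqref{eq:rate} and let $V_m^-<\sigma^2<mV_m$. There is a
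proportional sequence for which $T_n\convd N(0,\sigma^2)$ and the law of
$(D_{(1)},\ldots,D_{(n)})$ is contiguous to its law under sequential
attachment. Consequently, if a function $\widetilde V_n$ of the ordered
degrees converges in probability to $V_m$ under sequential attachment,
then under this sequence
\[
 \widetilde V_n\convp V_m,\qquad
 T_n/\widetilde V_n^{1/2}\convd N(0,\sigma^2/V_m).
\]
\end{theorem}

Thus any such standard error, used in~\eqref{eq:interval}, has limiting
coverage arbitrarily close to $2\Phi(z/\sqrt m)-1$ for some proportional
sequence. In the other direction, \eqref{eq:convex} and Chernoff's bound
show that replacing $z$ by $\{2m\log(2/\eta)\}^{1/2}$
in~\eqref{eq:interval} gives asymptotic coverage at least $1-\eta$ for
every proportional sequence.

\section{An expansion of the Hill estimator}\label{sec:expansion}
We treat both kinds of convention by allowing a common relative error in
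the attachment rates. Fix $\gamma\in(0,1/2]$ and $K<\infty$. Call a
convention \emph{regular} if there are $\F_t$-measurable variables
$\epsilon_t\in[0,Kt^{-\gamma}]$ such that
\begin{equation}\label{eq:regular}
 0\le m(1+\epsilon_t)\rho_v-\E[Z_v\mid\F_t]\le K\rho_v^2,\qquad
 \E[Z_v(Z_v-1)\mid\F_t]\le K\rho_v^2.
\end{equation}
The argument $t$ is omitted when it is clear. A proportional convention
is regular with $\gamma=1/2$ and $\epsilon_t=0$. In this section the
convention is regular and may depend on $n$. All bounds are uniform for
given $\gamma$, $K$ and seed.

Put $b=k^{-\gamma}$ and $a_n=\beta(n/k)^\alpha$. Then $k^{-1/2}\le b$,
and~\eqref{eq:rate} gives $1/a_n=o(b)$. Random variables $\zeta_{n,L}$,
indexed also by $L>1$, are called \emph{negligible} if
\[
 \lim_{L\to\infty}\limsup_{n\to\infty}\PP(|\zeta_{n,L}|>\eta b)=0
 \qquad\text{for every }\eta>0.
\]
Constants $C$ and $O(\cdot)$ terms do not depend on $L$ unless this is
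indicated, whereas $o(\cdot)$ refers to $n\to\infty$ with $L$ fixed.

\begin{proposition}\label{prop:expansion}
The difference $\widehat\alpha_n-\alpha-k^{-1/2}M_{n,L}-A_{n,L}$ is
negligible, where
\begin{align*}
 M_{n,L}&=\frac1{\sqrt k}\sum_{k/L\le t<Lk}\ \sum_{v\le t}
       \{Z_v(t)-\E[Z_v(t)\mid\F_t]\}\,\xi_{t/k}(X_v(t)),\\
 A_{n,L}&=\frac\alpha k\sum_{k/L\le t<Lk}
       \epsilon_t\,\PP\{G_r>\beta(t/k)^\alpha\}.
\end{align*}
\end{proposition}

\subsection{Moments and degree counts}
Let $N_x(t)$ be the number of vertices of weight $x$ at time $t$, and
write $\rise xj=x(x+1)\cdots(x+j-1)$.

\begin{lemma}\label{lem:counts}
For every integer $j\ge1$, $\E X_v(t)^j\le C_j(t/v)^{j\alpha}$. As
$t\to\infty$,
\begin{equation}\label{eq:lln}
 \E\sum_{x\in\St}x\,|N_x(t)/t-\pi_x|\to0.
\end{equation}
For fixed $x$ and $0<c<c'$,
$\max_{ck\le t\le c'k}|N_x(t)/t-\pi_x|\convp0$.
\end{lemma}

\begin{proof}
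For $x\in\St$ and integers $0\le z\le m$,
\[
 \rise{(x+z)}j/\rise xj\le(1+j/x)^z\le1+jz/x+C_jz(z-1)/x^2.
\]
Since $m/W_t=\alpha/t+O(t^{-2})$, condition~\eqref{eq:regular} shows that
step $t$ multiplies $\E\rise{X_v}j$ by at most
$1+j\alpha/t+C_jt^{-1-\gamma}$. This gives the moment bound.

A vertex of weight $y\le x$ receives one edge with conditional
probability $\alpha y/t+O_x(t^{-1-\gamma})$ and more than one with
probability $O_x(t^{-2})$. Put $\pi_{r-1}=N_{r-1}=0$ and
$e_x(t)=N_x(t)-t\pi_x$. The identity
$(1+\alpha x)\pi_x=\alpha(x-1)\pi_{x-1}+\one\{x=r\}$ yields
\[
 e_x(t+1)=\Bigl(1-\frac{\alpha x}t\Bigr)e_x(t)
   +\frac{\alpha(x-1)}te_{x-1}(t)+O_x(t^{-\gamma})+\zeta_x(t),
\]
where the $\zeta_x(t)$ are bounded martingale differences. The first
factor is deterministic and lies in $[0,1]$ for $t\ge\alpha x$. Hence
$\|e_x(t)\|_2\le C_x\{t^{1-\gamma}+\sum_{s<t}\|e_{x-1}(s)\|_2/s\}$, and
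induction gives $\|e_x(t)\|_2\le C_xt^{1-\gamma}$. Because
$\sum_xxN_x(t)/t=W_t/t\to\sum_xx\pi_x$, Scheff\'e's argument
proves~\eqref{eq:lln}. For the last assertion, apply~\eqref{eq:lln} on a
finite grid of values of $t/k$ and use $|N_x(t+1)-N_x(t)|\le m+1$.
\end{proof}

Fix an integer $\ell>p+1$ and put $\lambda_t=(k/t)^\alpha$. For
$j\in\{-1,0,1\}$ we have $z^j(1\wedge z^\ell)\le z\wedge z^{\ell-1}$.
Using the first moment for $v\le k$ and the moment of order $\ell-1$ for
$v>k$, we obtain
\begin{equation}\label{eq:sum}
 \sum_{v\le t}\E\bigl[(\lambda_tX_v)^j\{1\wedge(\lambda_tX_v)^\ell\}\bigr]
 \le C\sum_{v\le k}(k/v)^\alpha+C\sum_{v>k}(k/v)^{(\ell-1)\alpha}\le Ck.
\end{equation}

\subsection{Two comparison clocks}
We use two kinds of test function $f$, each with a limit $f_\infty$ and
a scale $\Lambda$. The first is $f=f_\infty=\log_+$, with $\Lambda=1$.
The second is the \emph{ramp}
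\begin{equation}\label{eq:ramp}
 f(z)=f_{y,w}(z)=\min\Bigl\{1,\frac{(z-1-yb)_+}{wb}\Bigr\},\qquad
 f_\infty=\one_{(1,\infty)},\qquad\Lambda=1/b,
\end{equation}
where $y\in\R$ and $w>0$ are fixed and may enter the constants. For large
$n$, both functions are nondecreasing, vanish on $(0,1/2]$ and satisfy
$zf'(z)\le C\Lambda$, and the ramp equals one on $[2,\infty)$. Note that
$\Lambda\le\sqrt k\le kb$.

Let $t_L=\lceil Lk\rceil$, which is less than $n$ for large $n$. Set
$\epsilon_t^-=0$ and $\epsilon_t^+=Kt^{-\gamma}\one\{t\ge t_L\}$. For
either choice of sign, define
\[
 \theta_t=\sum_{j=t}^{n-1}
       \log\Bigl\{1+\frac{\alpha(1+\epsilon_j^\pm)}j\Bigr\},\qquad
 H_t(x)=\E f\{B^x(\theta_t)/a_n\},
\]
where $B^x$ is the pure-birth process of Appendix~\ref{sec:birth}. The
inequalities $(1+1/j)^\alpha\le1+\alpha/j\le(1-1/j)^{-\alpha}$ give
\begin{equation}\label{eq:clock}
 \alpha\log\frac nt\le\theta_t\le\alpha\log\frac n{t-1}+\theta_*,
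 \qquad\theta_*=CbL^{-\gamma}.
\end{equation}
In particular, $e^{\theta_t}/a_n$ is comparable to $\lambda_t$. Write
$\nabla H(x)=H(x+1)-H(x)$ and
\[
 g_t(x)=\min\{1+\lambda_t^{-1},\ \Lambda,\ \Lambda(\lambda_tx)^\ell\}.
\]

\begin{lemma}\label{lem:H}
For large $n$, all $t_0\le t\le n$ and all $x\in\St$,
\begin{equation}\label{eq:H-bounds}
 0\le x\nabla H_t(x)\le Cg_t(x),\qquad
 H_t(x)\le C\min\{(\lambda_tx)^\ell,\ 1+\log_+(\lambda_tx)\}.
\end{equation}
For fixed $x$ and $L$,
$H_t(x)-\E f_\infty\{\beta^{-1}(t/k)^{-\alpha}G_x\}\to0$ uniformly over
$k/L\le t\le t_L$.
\end{lemma}

\begin{proof}
Put $B=B^x(\theta_t)$. The quantity $z\{f((z+1)/a_n)-f(z/a_n)\}$ lies in
$[0,C\Lambda]$ and vanishes for $z\le a_n/3$. By~\eqref{eq:commute} and
Markov's inequality,
\[
 0\le x\nabla H_t(x)\le C\Lambda\,\PP(B>a_n/3)
       \le C\Lambda\{1\wedge(\lambda_tx)^\ell\}.
\]
This proves the first bound for $\log_+$. For a ramp we also have
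$\nabla H_t(x)\le1-H_t(x)\le\PP(B<2a_n)$. If $xe^{\theta_t}\ge4a_n$,
Chebyshev's inequality bounds this probability by $4/x$. Otherwise
$x\le C/\lambda_t$. In both cases
$x\nabla H_t(x)\le C(1+\lambda_t^{-1})$.

The second bound follows from $f(z)\le Cz^\ell$ and from
$f(z)\le1+\log(1+z)$ with Jensen's inequality. Finally, uniformly over
$k/L\le t\le t_L$, we have $\theta_t\to\infty$ and
$e^{\theta_t}/a_n\sim\beta^{-1}(t/k)^{-\alpha}$. The last assertion
follows because $e^{-\theta}B^x(\theta)$ converges in $L^2$ to a variable
with the continuous law of $G_x$.
\end{proof}

For $v\le t<n$, define
\[
 d_v(t)=H_{t+1}(X_v(t+1))-H_t(X_v(t)),\qquad
 \Delta_v(t)=H_{t+1}(X_v(t+1))-H_{t+1}(X_v(t)).
\]
These differ by an $\F_t$-measurable term, so they have the same
martingale part.

\begin{lemma}\label{lem:step}
With $X_v=X_v(t)$ and $Z_v=Z_v(t)$,
\begin{gather}
 0\le\Delta_v\le CZ_v\frac{g_t(X_v)}{X_v},\qquad
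 |\Delta_v-Z_v\nabla H_{t+1}(X_v)|\le CZ_v(Z_v-1)\frac{g_t(X_v)}{X_v},
 \label{eq:jump}\\
 \E[d_v\mid\F_t]=\frac\alpha t(\epsilon_t-\epsilon_t^\pm)
       X_v\nabla H_{t+1}(X_v)+O\{t^{-2}X_vg_t(X_v)\}.
 \label{eq:drift}
\end{gather}
The errors satisfy
\begin{equation}\label{eq:errors}
 \sum_{t<t_L}\sum_{v\le t}\frac{X_vg_t(X_v)}{t^2}\le C_L\log k,\qquad
 \E\sum_{t\ge t_L}\sum_{v\le t}\frac{X_vg_t(X_v)}{t^2}
       \le C\Lambda L^{\alpha-1}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:H} gives
$0\le\nabla H_{t+1}(x+j)\le C(1+j)^\ell g_t(x)/x$ for $j\ge0$. Thus, for
integers $z\ge0$,
\begin{equation}\label{eq:taylor}
 |H_{t+1}(x+z)-H_{t+1}(x)-z\nabla H_{t+1}(x)|
 \le Cz^{\ell+1}\one\{z\ge2\}\,g_t(x)/x,
\end{equation}
and~\eqref{eq:jump} follows since $Z_v\le m$. Take $x=X_v(t)\le Ct$. The
Markov property of the birth process gives $H_t(x)=\E H_{t+1}(x+Z')$,
where $Z'$ has factorial moments
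$\rise xj\{\alpha(1+\epsilon_t^\pm)/t\}^j$. The conditional mean of
$z^{\ell+1}\one\{z\ge2\}$ is therefore $O(x^2/t^2)$ for $z=Z'$, and the
same holds for $z=Z_v$ by~\eqref{eq:regular}. Also
\[
 \E[Z_v\mid\F_t]-\E Z'=\alpha(\epsilon_t-\epsilon_t^\pm)x/t+O(x^2/t^2).
\]
Subtracting the two instances of~\eqref{eq:taylor}
proves~\eqref{eq:drift}. For $t<t_L$ we have $g_t\le1+L^\alpha$ and
$\sum_vX_v\le Ct$, which gives the first bound in~\eqref{eq:errors}.
By~\eqref{eq:sum} with $j=1$, the second expression is at most
$C\Lambda k\sum_{t\ge t_L}t^{-2}\lambda_t^{-1}\le C\Lambda L^{\alpha-1}$.
\end{proof}

The next lemma controls the fluctuations produced after time $Lk$.

\begin{lemma}\label{lem:late}
For both test functions and both clocks,
\[
 \lim_{L\to\infty}\limsup_{n\to\infty}
 \frac1k\sum_{t_L\le t<n}\sum_{v\le t}\E\Delta_v(t)^2=0.
\]
\end{lemma}

\begin{proof}
For $\log_+$, \eqref{eq:jump} and~\eqref{eq:sum} with $j=-1$ give
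$\sum_v\E\Delta_v^2\le Ct^{-1}\sum_v\E[g_t(X_v)/X_v]\le Ck\lambda_t/t$.
The sum over $t\ge t_L$ is at most $CkL^{-\alpha}$.

For a ramp, $0\le H_t\le1$. The bound $\nabla H_{t+1}\le1$
and~\eqref{eq:taylor}, applied to $Z'$, give
$0\le H_t(X_v)-H_{t+1}(X_v)\le C\min\{X_v,g_t(X_v)\}/t$. Hence
$\Delta_v^2\le2d_v^2+Ct^{-2}X_vg_t(X_v)$, and by~\eqref{eq:errors} it
suffices to treat $d_v^2$. Apply the identity
\[
 (h+d)(1-h-d)-h(1-h)=(1-2h)d-d^2
\]
along the sequence $h=H_t(X_v(t))$, $t\ge t_L\vee v$. After taking
expectations and summing,
\begin{align*}
 \sum_{t\ge t_L}\sum_v\E d_v^2
 &\le\sum_x\E N_x(t_L)\,H_{t_L}(x)\{1-H_{t_L}(x)\}\\
 &\quad+\sum_{v>t_L}H_v(r)
   +\sum_{t\ge t_L}\sum_v\E\bigl|\E[d_v\mid\F_t]\bigr|.
\end{align*}
The second term is at most $CkL^{1-\ell\alpha}$ by~\eqref{eq:H-bounds}.
By Lemma~\ref{lem:step} and~\eqref{eq:sum} with $j=0$, the third is at
most $C\Lambda k\sum_{t\ge t_L}t^{-1-\gamma}+C\Lambda
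\le CkL^{-\gamma}+o(k)$. Lemmas~\ref{lem:counts} and~\ref{lem:H} show
that the first term, divided by $k$, converges to
\[
 L\sum_x\pi_x\PP(G_x>a)\PP(G_x\le a),\qquad a=\beta L^\alpha.
\]
Fix $\eta\in(0,1)$. Uniformly over $|x-a|>\eta a$, one of the two
probabilities is exponentially small in $a$. By~\eqref{eq:pi-tail}, the
contribution of the remaining $x$ has upper limit at most
$(1-\eta)^{-p}-(1+\eta)^{-p}$ as $L\to\infty$. Since $\eta$ is
arbitrary, the lemma follows.
\end{proof}

\subsection{Linear statistics and the random threshold}
Let $\widehat\nu_n$ put mass $1/k$ at each point $X_v(n)/a_n$, and let
$\nu(z,\infty)=z^{-p}$. Integrals are written as $\widehat\nu_nf$,
$\nu f$ and $q\xi$. For a function $\phi$, define
\begin{align*}
 \xi_u^\phi(x)&=\E\phi(\beta^{-1}u^{-\alpha}G_{x+1})
                 -\E\phi(\beta^{-1}u^{-\alpha}G_x),\\
 R_{n,L}(\phi)&=\frac1k\sum_{k/L\le t<Lk}\Bigl[\sum_{v\le t}
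   \{Z_v-\E[Z_v\mid\F_t]\}\xi^\phi_{t/k}(X_v)
       +m\epsilon_t\,q\xi^\phi_{t/k}\Bigr].
\end{align*}
For both choices of $f_\infty$, \eqref{eq:xi-parts} shows that
$0\le\xi_u^{f_\infty}(x)\le C_L/x$ when $u\le L$. In particular
$R_{n,L}(f_\infty)=O_p(b)$ for fixed $L$.

\begin{lemma}\label{lem:linear}
For $f=\log_+$ and for every ramp,
$\widehat\nu_nf-\nu f-R_{n,L}(f_\infty)$ is negligible.
\end{lemma}

\begin{proof}
Since $H_n(x)=f(x/a_n)$, either clock gives
\begin{equation}\label{eq:telescope}
 k\widehat\nu_nf=\sum_{v\le t_0}H_{t_0}(X_v(t_0))+\sum_{t_0<v\le n}H_v(r)
       +\sum_{t_0\le t<n}\sum_{v\le t}d_v(t).
\end{equation}
The first sum is $O(\log k)$ by~\eqref{eq:H-bounds}. For the second, put
$\psi(\theta)=\E f\{B^r(\theta\vee0)/a_n\}$. This function is
nondecreasing and, for large $n$, vanishes on $(-\infty,0]$.
By~\eqref{eq:pi-tail},
\[
 \int_0^\infty\psi\{\alpha\log(n/s)+c\}\dd s
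 =e^{pc}\,n\sum_x\pi_xf(x/a_n)=e^{pc}\,k\{\nu f+O(1/a_n)\}.
\]
The last equality integrates
$(n/k)\sum_{x>a_nz}\pi_x=z^{-p}\{1+O(1/a_n)\}$, valid uniformly for
$z\ge1/2$, against $\mathrm df(z)$. By~\eqref{eq:clock}, the sum of
$H_v(r)=\psi(\theta_v)$ is at most this integral with $c=\theta_*$. It is
at least the integral with $c=0$ over $s>t_0+1$, and the omitted range
contributes $O(\log k)$ by Jensen's inequality. The first two sums
in~\eqref{eq:telescope} thus equal $k\{\nu f+O(bL^{-\gamma})+o(b)\}$.

By~\eqref{eq:drift}, the last sum consists of a martingale, the drift
\[
 \sum_{t_0\le t<n}\alpha(\epsilon_t-\epsilon_t^\pm)
       \sum_x\frac{N_x(t)}t\,x\nabla H_{t+1}(x),
\]
and an error whose mean absolute value is at most
$C_L\log k+CkbL^{\alpha-1}$. At most $m$ of the $\Delta_v(t)$ are nonzero
in a step, so the martingale increment has variance at most
$m\sum_v\E\Delta_v(t)^2$. We consider three ranges of $t$.

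For $t<k/L$, $g_t\le2$. This part of the martingale has variance at most
$Ck/L$, and this part of the drift is at most
$C\sum_{t<k/L}t^{-\gamma}\le CkbL^{\gamma-1}$. Both are negligible after
division by $k$.

For $k/L\le t<t_L$, $\epsilon_t^\pm=0$. The pointwise convergence in
Lemma~\ref{lem:H} and the common bound $C_L/x$ give
$\sup_x|\nabla H_{t+1}(x)-\xi_{t/k}^{f_\infty}(x)|\to0$, uniformly in
this range. By~\eqref{eq:jump},
\[
 \sum_v|\Delta_v-Z_v\xi^{f_\infty}_{t/k}(X_v)|
 \le o(1)+C_L\sum_v\frac{Z_v(Z_v-1)}{X_v}.
\]
The last sum is bounded and has mean at most $K/W_t$. Replacing
$\Delta_v$ by $Z_v\xi_{t/k}^{f_\infty}(X_v)$ therefore changes the
martingale by $o(\sqrt k)$ in $L^2$. By~\eqref{eq:lln} and
$\alpha x\pi_x=mq_x$, the drift differs from
$\sum_tm\epsilon_t\,q\xi_{t/k}^{f_\infty}$ by $o(kb)$ in $L^1$. This
range contributes $kR_{n,L}(f_\infty)+o_p(kb)$.

For $t\ge t_L$, the martingale divided by $k$ is negligible by
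Lemma~\ref{lem:late}. Here $\epsilon_t^-\le\epsilon_t\le\epsilon_t^+$ and
$\nabla H_{t+1}\ge0$, so the drift is nonnegative for the lower clock and
nonpositive for the upper clock. The variable
$\widehat\nu_nf-\nu f-R_{n,L}(f_\infty)$ does not depend on the clock.
It is therefore bounded below and above by negligible variables.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
We have $f_{y,w}\le\one_{(1+yb,\infty)}\le f_{y-w,w}$ and
$\nu f_{y,w}=1-p(y+w/2)b+O(b^2)$. Since $w>0$ is arbitrary,
Lemma~\ref{lem:linear} shows that
\begin{equation}\label{eq:tail-expansion}
 \widehat\nu_n(1+yb,\infty)-1+pyb-R_{n,L}(\one_{(1,\infty)})
\end{equation}
is negligible for each $y$. Taking $y=0$ shows that
$U_n=\{\widehat\nu_n(1,\infty)-1\}/b$ is tight. Subtracting this case
removes the dependence on $L$ and gives
\[
 \widehat\nu_n(1+yb,\infty)=1+b(U_n-py)+o_p(b).
\]
By monotonicity, this is uniform on compact sets of $y$. Let
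$\widehat x_n=(D_{(k+1)}+\delta)/a_n$. Even with ties, $\widehat x_n>z$
exactly when $\widehat\nu_n(z,\infty)>1$. Hence
$\widehat x_n=1+\alpha bU_n+o_p(b)$. On $\{\widehat x_n\ge1/2\}$,
replacing degrees by weights changes the estimator by $O(1/a_n)=o(b)$.
Consequently,
\begin{align*}
 \widehat\alpha_n
 &=\widehat\nu_n\log_+-\int_1^{\widehat x_n}
       \widehat\nu_n(z,\infty)\frac{\dd z}z+o_p(b)\\
 &=\widehat\nu_n\log_+-\alpha\{\widehat\nu_n(1,\infty)-1\}+o_p(b).
\end{align*}
Since $\nu\log_+=\alpha$, Lemma~\ref{lem:linear}
and~\eqref{eq:tail-expansion} show that
$\widehat\alpha_n-\alpha-R_{n,L}(h)$ is negligible for
$h=\log_+-\alpha\one_{(1,\infty)}$. Lemma~\ref{lem:identities} identifies
$R_{n,L}(h)$ with $k^{-1/2}M_{n,L}+A_{n,L}$.
\end{proof}

\section{Proofs of the limit theorems}\label{sec:proofs}
Let $\widehat\kappa_t$ be the conditional law, given $\F_t$, of the
vector $(X_{J_{t,i}}(t))_{i\le m}$. The predictable variance of the
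martingale in Proposition~\ref{prop:expansion} is
\begin{equation}\label{eq:bracket}
 \langle M_{n,L}\rangle=\frac1k\sum_{k/L\le t<Lk}
       \Var_{\widehat\kappa_t}(\Xi_{t/k}).
\end{equation}
By~\eqref{eq:xi-parts}, $|\xi_u|\le1+1/r$, and $|\xi_u(x)|\le C_L/x$ for
$u\le L$. Thus $u\mapsto\xi_u$ is continuous in the supremum norm, the
variances in~\eqref{eq:bracket} are Lipschitz in $\widehat\kappa_t$ for
the total variation norm $\|\cdot\|$, and the martingale increments are
$O(k^{-1/2})$. We use the following form of the martingale central limit
theorem \citep[Corollary 3.1 and the subsequent remarks]{hallheyde}: if
the increments of a martingale array are bounded by constants tending to
zero, and its predictable variance converges in probability to a
constant $s$, then their sum converges in law to $N(0,s)$.

\subsection{The bias from sampling without replacement}
The size of the bias is governed by $\chi_t=\sum_v\rho_v(t)^2$, the
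probability that two independent preferential draws coincide.

\begin{lemma}\label{lem:inclusion}
Sampling without replacement satisfies~\eqref{eq:regular} for a
deterministic $K$ and nonnegative $\F_t$-measurable variables
\[
 \epsilon_t=\tfrac12(m-1)\chi_t\{1+O(\chi_t^{1/2})\}.
\]
\end{lemma}

\begin{proof}
Condition on $\F_t$ and put $s_i=\sum_{j<i}\rho_{J_j}$. Before each draw
at least $t-m+1$ vertices remain, so $1-s_i\ge r(t-m+1)/W_t\ge c>0$.
Therefore
\[
 \PP(J_i=v)=\rho_v\,\E\frac{\one\{v\notin\{J_1,\ldots,J_{i-1}\}\}}{1-s_i}
       \le\rho_v/c.
\]
Removing the indicator increases the middle expression by at most
$m\rho_v^2/c^2$. Since $Z_v\le1$, this proves~\eqref{eq:regular} with
$\epsilon_t=m^{-1}\sum_i\E\{s_i/(1-s_i)\}$. As
$\max_v\rho_v\le\chi_t^{1/2}$, the same formula gives
$\PP(J_j=v)=\rho_v\{1+O(\chi_t^{1/2})\}$. Hence
$\E\{s_i/(1-s_i)\}=(i-1)\chi_t\{1+O(\chi_t^{1/2})\}$, and averaging over
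$i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:collision}
Assume sampling without replacement. If $\alpha<3/4$, then
$t^{1/2}\chi_t\to0$ almost surely. If $\alpha\ge3/4$, then $Y$ has the
properties stated in Theorem~\ref{thm:simple}, and
$t^{2-2\alpha}\chi_t\to Y/(mp)^2$ almost surely.
\end{lemma}

\begin{proof}
Put $S_t=\sum_vX_v(t)^2=W_t^2\chi_t$. Given the first $i-1$ draws of a
step, let $\widetilde\rho$ be the law of the next draw. The next two draws
equal $(u,v)$, $u\ne v$, with probability
$\widetilde\rho_u\widetilde\rho_v/(1-\widetilde\rho_u)$. When
$X_u\ge X_v$, this is at least the probability of $(v,u)$. Thus
$\E[X_{J_i}\mid\F_t]$ is nonincreasing in $i$, and it equals $S_t/W_t$
for $i=1$. It follows that
\[
 \E[S_{t+1}\mid\F_t]\le(1+2m/W_t)S_t+m+r^2.
\]
Let $c>1$ and $c\ge2\alpha$. Since $2m/W_t=2\alpha/t+O(t^{-2})$, the
process
\[
 \Bigl(t^{-c}S_t+C\sum_{j\ge t}j^{-c}\Bigr)\prod_{j\ge t}(1+Cj^{-2})
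\]
is a nonnegative supermartingale for a suitable $C$. Hence $t^{-c}S_t$
has a finite almost sure limit, and
\begin{equation}\label{eq:Y-conditional}
 \E\bigl[\lim_tt^{-c}S_t\bigm|\F_s\bigr]\le Cs^{-c}(S_s+s).
\end{equation}
If $\alpha<3/4$, we may take $c<3/2$, which proves the first assertion.
Otherwise take $c=2\alpha$. The limit is $Y$ because
$S_t-\sum_vD_v(t)^2=O(t)$.

To prove positivity, put $h_t=\PP(Z_1=1\mid\F_t)/X_1(t)$.
Lemma~\ref{lem:inclusion} gives $h_t\ge(m-K\chi_t^{1/2})/W_t$, and
$\chi_t=O(t^{2\alpha-2})$ almost surely. Thus
$\sum_{j<t}h_j-\alpha\log t$ is almost surely bounded below. By the
conditional Borel--Cantelli lemma, $X_1$ reaches $[2,\infty)$ at a finite
stopping time $t_1$. From then on $h_t\le1/2$, and
\[
 \{X_1(t)-1\}^{-1}\prod_{t_1\le j<t}(1-h_j)^{-1}
\]
is a nonnegative martingale, hence almost surely bounded. Since
$(1-h)^{-1}\ge e^h$, we obtain $\liminf_tt^{-\alpha}X_1(t)>0$ and $Y>0$.

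With positive probability, vertex $t+1$ is joined to $t,t-1,\ldots,t-m+1$
for all $t_0\le t<s$. On that event $S_s\le Cs$,
so~\eqref{eq:Y-conditional} bounds the conditional mean of $Y$ by
$Cs^{1-2\alpha}$. This tends to zero as $s\to\infty$, and the positive
variable $Y$ cannot be constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Take $\gamma=\min\{1/2,2-2\alpha\}$. By the two lemmas,
$\sup_tt^\gamma\epsilon_t<\infty$ almost surely. For large $K$, switch
permanently to independent draws at the first step with
$\epsilon_t>Kt^{-\gamma}$. The resulting convention is regular, and it
produces the original graph with probability tending to one as
$K\to\infty$. The conclusion of Proposition~\ref{prop:expansion}
therefore holds for the original graph.

For fixed $\bx$,
$\widehat\kappa_t(\bx)=\prod_ix_i\{N_{x_i}(t)+O(1)\}/\{W_t+O(1)\}$.
Lemma~\ref{lem:counts} gives $\E\|\widehat\kappa_t-q^{\otimes m}\|\to0$.
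By~\eqref{eq:bracket}, $M_{n,L}$ has a centered normal limit with
variance $m\int_{1/L}^L\Var_q(\xi_u)\dd u$, which tends to $V_m$ as
$L\to\infty$ by Lemma~\ref{lem:identities}. The same limit holds
conditionally on any event of positive probability in a fixed $\F_s$.
As $Y$ is a limit of $\F_s$-measurable variables, the convergence is
joint with $Y$, and the limits are independent.

If $\alpha<3/4$, then $t^{1/2}\epsilon_t\to0$, so $\sqrt kA_{n,L}\to0$
almost surely. This proves (i). If $\alpha\ge3/4$, Riemann sums give,
almost surely,
\[
 k^{2-2\alpha}A_{n,L}\to\frac{(m-1)Y}{2(mp)^2}\,
       \alpha\int_{1/L}^Lu^{2\alpha-2}\PP(G_r>\beta u^\alpha)\dd u.
\]
As $L\to\infty$, the right side tends to $c_{m,\delta}Y$, because
\[
 \alpha\int_0^\infty u^{2\alpha-2}\PP(G_r>\beta u^\alpha)\dd u
 =\frac\alpha{2\alpha-1}\E(G_r/\beta)^{2-p}
 =\frac{\beta^{p-2}\Gamma(r+2-p)}{(2-p)\Gamma(r)}.
\]
For $\alpha=3/4$ both terms of the expansion have order $k^{-1/2}$, which
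gives (ii). For $\alpha>3/4$ the martingale term is
$o_p(k^{2\alpha-2})$, which gives (iii).
\end{proof}

\subsection{Bounds for proportional conventions}
The set $\cC$ is compact in total variation, so the minimum
in~\eqref{eq:Vminus} is attained. By Cauchy--Schwarz, the corresponding
maximum is $\sigma_+^2(u)=m^2\Var_q(\xi_u)$. It is attained by the law
$\kappa^+\in\cC$ under which all coordinates agree. Both functions
$\sigma_\pm^2$ are continuous, and Lemma~\ref{lem:identities} gives
$\int_0^\infty\sigma_+^2(u)\dd u=mV_m$.

\begin{lemma}\label{lem:positive}
For every $u>0$, $0<\sigma_-^2(u)<m\Var_q(\xi_u)$. Hence $0<V_m^-<V_m$.
\end{lemma}

\begin{proof}
Suppose that $\Xi_u$ is constant on the support of some $\kappa\in\cC$.
This support is infinite, so it contains a sequence along which every
coordinate is constant or tends to infinity, and at least one does the
latter. The sum of $\xi_u$ over the diverging coordinates is constant
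along the sequence. But $x\xi_u(x)\to1$ as $x\to\infty$, so this sum is
eventually positive and tends to zero. The contradiction proves the lower
bound.

For the upper bound, choose $x,x'$ with $\xi_u(x)\ne\xi_u(x')$. In the
first two coordinates of $q^{\otimes m}$, move a small mass from each of
$(x,x)$ and $(x',x')$ to $(x,x')$ and $(x',x)$. This preserves the
marginals and strictly lowers the variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(i)]
Here $b=k^{-1/2}$ and $A_{n,L}=0$. Listing the endpoints of each step in
uniformly random order does not change $M_{n,L}$. By
\eqref{eq:proportional}, every marginal of $\widehat\kappa_t$ then equals
$\widehat q_t(x)=xN_x(t)/W_t$. A maximal coupling of $\widehat q_t$ with
$q$, applied to each coordinate, produces an element of $\cC$ within
distance $m\|\widehat q_t-q\|$ of $\widehat\kappa_t$. Therefore
\begin{equation}\label{eq:sandwich}
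 \sigma_-^2(t/k)-C\|\widehat q_t-q\|
 \le\Var_{\widehat\kappa_t}(\Xi_{t/k})
 \le\sigma_+^2(t/k)+C\|\widehat q_t-q\|,
\end{equation}
and $\E\|\widehat q_t-q\|\to0$ by~\eqref{eq:lln}. In particular
$\limsup_n\E M_{n,L}^2\le mV_m$, and Proposition~\ref{prop:expansion}
gives tightness of $T_n$.

We now use Lindeberg's replacement method. Let $\varphi$ be convex with
bounded derivatives of orders one to four, and put
$F(s,y)=\E\varphi(y+\sqrt s\,\cN)$, so that
$2\partial_sF=\partial_y^2F\ge0$. Let $M(t)$ be the part of $M_{n,L}$
from the steps before $t$, and let
$s_t=k^{-1}\sum_{t\le j<Lk}\sigma_\pm^2(j/k)$. Taylor's formula gives
\begin{align*}
 &\E[F(s_{t+1},M(t+1))\mid\F_t]-F(s_t,M(t))\\
 &\qquad=\frac{\partial_y^2F(s_{t+1},M(t))}{2k}
    \{\Var_{\widehat\kappa_t}(\Xi_{t/k})-\sigma_\pm^2(t/k)\}+O(k^{-3/2}).
\end{align*}
Summing over $k/L\le t<Lk$ and using~\eqref{eq:sandwich}, we obtain
\[
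 F\Bigl(\int_{1/L}^L\sigma_-^2,\,0\Bigr)-o(1)\le\E\varphi(M_{n,L})
 \le F\Bigl(\int_{1/L}^L\sigma_+^2,\,0\Bigr)+o(1).
\]
Suppose that $T_n\convd T$ along a subsequence. Along a further
subsequence, $M_{n,L}$ has a weak limit $M_L$ for every integer $L$, and
Proposition~\ref{prop:expansion} gives $M_L\convd T$ as $L\to\infty$.
The second moments are bounded and $\varphi$ is Lipschitz, so the
expectations converge in both limits. This proves~\eqref{eq:convex} for
such $\varphi$. Mollification extends it to convex Lipschitz functions,
and every convex function on $\R$ is an increasing limit of these.
\end{proof}

\subsection{Conventions with a prescribed variance}\label{sec:construction}
We alter the joint law of the sequential draws while preserving the law
of each $Z_v$. For $j\ge2$, put $\St_j=\{r,\ldots,r+j\}$. A
\emph{$j$-perturbation} is a signed measure $\mu$ on $\St_j^m$ whose $m$
marginals vanish and which satisfies $\mu\ge-(1-1/j)q^{\otimes m}$.

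Given $\kappa\in\cC$, let $\kappa'$ be its restriction to $\St_j^m$, with
total mass $|\kappa'|$ and marginals $\kappa_1',\ldots,\kappa_m'\le q$.
Then
\[
 \mu^{\kappa,j}=(1-1/j)\bigl(|\kappa'|^{m-1}\kappa'
       -\kappa_1'\otimes\cdots\otimes\kappa_m'\bigr)
\]
is a $j$-perturbation. Since $|\kappa'|\ge1-mq(\St\setminus\St_j)$,
\begin{equation}\label{eq:approximation}
 \sup_{\kappa\in\cC}\|q^{\otimes m}+\mu^{\kappa,j}-\kappa\|\to0
 \qquad(j\to\infty).
\end{equation}

Let $\mathcal A_t(\bx)$ be the set of $m$-tuples of distinct vertices
with weights $\bx$ at time $t$. Sequential attachment gives the same
probability to all tuples in this set, and their total probability is
$\prod_ix_i\{N_{x_i}(t)+O(1)\}/(W_t+i-1)$. Call step $t$ \emph{$j$-good}
if this total is at least $(1-1/j)q^{\otimes m}(\bx)$ for all
$\bx\in\St_j^m$, and if $N_x(t)\ge t\pi_x/2$ for all $x\in\St_{j+1}$. This
property depends only on $t$ and the counts. By Lemma~\ref{lem:counts},
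for fixed $j$ and $0<c<c'$ and any proportional sequence,
\begin{equation}\label{eq:good}
 \PP(\text{every step in }[ck,c'k]\text{ is $j$-good})\to1.
\end{equation}

At a $j$-good step, to \emph{apply} a $j$-perturbation $\mu$ means to
draw the endpoints from
\[
 (\text{sequential law})+\sum_{\bx\in\St_j^m}\mu(\bx)\,
       \mathrm{Unif}\{\mathcal A_t(\bx)\}.
\]
This is a probability measure, by goodness and the lower bound on $\mu$.
The added part charges only tuples of distinct vertices, and the mass it
gives to $\{Z_v=1\}$ is $\sum_i\mu\{\bx:x_i=X_v\}/N_{X_v}(t)=0$. The
conditional law of each $Z_v$ is therefore the sequential one, which
depends only on $t$ and $X_v(t)$. Any convention built from such steps
and sequential steps is proportional with constant $K_0$, and each of its
single degree processes has the sequential law.

\begin{proof}[Proof of Theorem~\ref{thm:range}(ii)]
Write $\sigma^2=\lambda mV_m+(1-\lambda)V_m^-$ with $\lambda\in[0,1]$.
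Let $\kappa_u^-$ attain the minimum in~\eqref{eq:Vminus}, and put
$\kappa_u=\lambda\kappa^++(1-\lambda)\kappa_u^-$. The mean of $\Xi_u$ is
constant on $\cC$, so
$\Var_{\kappa_u}(\Xi_u)=\lambda\sigma_+^2(u)+(1-\lambda)\sigma_-^2(u)$.

At step $t$, apply $\mu^{\kappa_{t/k},j}$ with the largest $j\in[2,t]$
for which the step is $j$-good. If there is none, attach sequentially.
At a $j$-good step, the sequential law of the weight vector dominates
$(1-1/j)q^{\otimes m}$ on $\St_j^m$, so it is close to $q^{\otimes m}$
when $j$ is large. By~\eqref{eq:approximation} and~\eqref{eq:good},
$\E\|\widehat\kappa_t-\kappa_{t/k}\|\to0$ uniformly over $k/L\le t<Lk$.
Hence $\langle M_{n,L}\rangle\convp\int_{1/L}^L\Var_{\kappa_u}(\Xi_u)\dd u$,
which tends to $\sigma^2$ as $L\to\infty$. The martingale central limit
theorem and Proposition~\ref{prop:expansion} give
$T_n\convd N(0,\sigma^2)$. If $\sigma^2\ge V_m$, use instead a mixture of
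$\kappa^+$ and $q^{\otimes m}$. This does not depend on $u$, so the
convention involves neither $n$ nor $k$.
\end{proof}

\subsection{Contiguity of the ordered degrees}
\begin{proof}[Proof of Theorem~\ref{thm:contiguity}]
Take $\kappa_u=\kappa^+$ if $\sigma^2\ge V_m$, and $\kappa_u=\kappa_u^-$
otherwise. Put
\[
 s_n=\frac1k\sum_{k/L\le t<Lk}\mu^{\kappa_{t/k},j}(\Xi_{t/k}^2).
\]
By~\eqref{eq:approximation}, $s_n$ is as close as we wish to $mV_m-V_m$,
or respectively to $V_m^--V_m$, once $j$, $L$ and then $n$ are large.
Since $\sigma^2$ is an interior value, we can fix $j$ and $L$ so that
$(\sigma^2-V_m)/s_n\in[0,1]$ for all large $n$. At each $j$-good step
with $k/L\le t<Lk$, apply the $j$-perturbation
$\mu_t=s_n^{-1}(\sigma^2-V_m)\mu^{\kappa_{t/k},j}$. Attach sequentially at
all other steps. A perturbation does not change the mean of $\Xi_u$, so
for every $L'\ge L$,
\[
 \langle M_{n,L'}\rangle\convp
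       m\int_{1/L'}^{L'}\Var_q(\xi_u)\dd u+\sigma^2-V_m.
\]
As before, $T_n\convd N(0,\sigma^2)$.

The ordered degrees are equivalent to the count vector
$N(n)=(N_x(n))_x$. The \emph{type} of an edge is the weight of its older
endpoint just before the edge is added, counting the earlier edges of the
same step. The vector $\by$ of types in step $t$ determines
$N(t+1)-N(t)$. Under sequential attachment its conditional law is
\begin{equation}\label{eq:type-law}
 Q_N(\by)=\prod_{i=1}^m\frac{y_i\{N_{y_i}+c_i(\by)\}}{W_t+i-1},\qquad
 c_i(\by)=\sum_{h<i}\bigl(\one\{y_h=y_i-1\}-\one\{y_h=y_i\}\bigr),
\end{equation}
where $N=N(t)$. At a perturbed step its law is $Q_N+\mu_t$.

We couple $N$ with a second count process $N'$, driven by type vectors
$\by'$ and equal to $N$ until the first step $t\ge k/L$. Let $U_x(t)$ be
the number of edges of type $x$ used so far by $N'$, minus the number
used by $N$. Then $N_x'-N_x=U_{x-1}-U_x$ and $\sum_xU_x=0$. The coupling
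keeps $U_x=0$ outside $\St_j$. Say that the processes have
\emph{merged} when $t\ge Lk$ and $U=0$, and take $\by'=\by$ from then on.
Fix $R>L$. If, at a step $t\ge k/L$ before merging, the step is not
$j$-good for $N$, or $\max_x|U_x|>R\sqrt k$, or $t\ge Rk$, we
\emph{abandon} the coupling and let $N'$ continue independently with its
own transition law $Q_{N'}$. In the remaining steps we proceed as follows.

If $t<Lk$, draw $\by$ from $Q_N+\mu_t$. When $\by\notin\St_j^m$, set
$\by'=\by$. Otherwise draw $\by'$ from $Q_N$ conditioned on $\St_j^m$.
Since $\mu_t$ is supported on $\St_j^m$ and has zero marginals, $\by'$
has law $Q_N$, and the increment of $U$ is bounded and has conditional
mean zero.

If $t\ge Lk$, let $x$ be the largest index with $U_x\ne0$. Necessarily
$x>r$. By goodness, both $(x,r,\ldots,r)$ and $(r,\ldots,r)$ have
$Q_N$-probability at least $c=\frac12\min_{\St_j^m}q^{\otimes m}$. Give
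both $\by$ and $\by'$ the law $Q_N$, letting them take these two values
in each of the two orders with probability $c$ and agree otherwise. Then
$U_x$ performs a lazy simple random walk until it reaches zero, and only
$U_r$ moves with it.

Doob's inequality shows that $\max_x|U_x|=O_p(\sqrt k)$ throughout the
first stage. The second stage runs at most $j$ such walks in succession,
each from distance $O_p(\sqrt k)$. Together they last $O_p(k)$ steps and
stay within distance $O_p(\sqrt k)$. These bounds do not depend on $R$.
With~\eqref{eq:good}, they give
\begin{equation}\label{eq:abandon}
 \lim_{R\to\infty}\limsup_{n\to\infty}
       \PP(\text{the coupling is abandoned})=0.
\end{equation}
If it is not abandoned and $n>Rk+1$, then $N'(n)=N(n)$.

Given the joint past, $\by'$ has law $Q_{N'}$ except in the at most $Rk$
steps of the two stages, where it has law $Q_N$. In those steps $N'$ and
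$N$ agree outside $\St_{j+1}$. On $\St_{j+1}$ they differ by at most
$2R\sqrt k$, while $N_x\ge k\pi_x/(2L)$. For large $n$,
\eqref{eq:type-law} shows that $Q_N$ and $Q_{N'}$ have the same support,
on which their ratio is $1+O_R(k^{-1/2})$. Thus $N'$ is well defined, and
the relative entropy of $Q_N$ with respect to $Q_{N'}$, being at most
their $\chi^2$-divergence, is $O_R(1/k)$. By the chain rule and convexity
of relative entropy, the law $\PP_n'$ of $N'(n)$ has relative entropy at
most a constant $C_R$ with respect to the sequential law $\PP_n$. If
$\PP_n(E_n)\to0$, the entropy inequality gives
\[
 \PP_n'(E_n)\le\frac{C_R+\log2}{\log\{1/\PP_n(E_n)\}}\to0.
\]
Together with~\eqref{eq:abandon}, this proves $\PP\{N(n)\in E_n\}\to0$,
which is contiguity. Taking $E_n=\{|\widetilde V_n-V_m|>\eta\}$ gives the
remaining assertions.
\end{proof}

\section{Discussion}\label{sec:discussion}
Proposition~\ref{prop:expansion} shows that the error of the estimator is
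created while the graph has order $k$ vertices. Sampling without
replacement can be implemented by rejecting repeated draws. For
$\alpha\ge3/4$, the number of rejections in this period has order
$k\chi_k\asymp k^{2\alpha-1}$. A rejection typically moves an edge from a
hub to a vertex of moderate degree, where its effect on the logarithm of
the degree is much larger. The transition at $\alpha=3/4$ occurs when the
number of these transfers reaches the sampling scale $\sqrt k$.

The absence of parallel edges does not by itself cause the bias. If the
seed is the complete graph on $m+1$ vertices and the graph stays simple,
then $mX_v(t)\le m(r+t-m-1)\le W_t$. Systematic sampling \citep{madow}
can therefore select $m$ distinct vertices with inclusion probabilities
exactly $m\rho_v(t)$. This is the type of design advocated by \citet{se}.
By Theorem~\ref{thm:range}, it retains the rate $\sqrt k$, with centered
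subsequential limits, for every $\delta>-m$.

All statements concern fixed $m$ and $\delta$ and deterministic ranks
satisfying~\eqref{eq:rate}. Corollary~\ref{cor:simple} does not exclude
a correction computed from the observed hubs.
Theorem~\ref{thm:contiguity} uses conventions that depend on $k_n$, and
it restricts only statistics of the ordered degrees. Whether the edges of
an unlabeled graph allow consistent estimation of the variance is not
decided here.

\appendix
\section{Pure-birth processes}\label{sec:birth}
For $x\in\St$, let $B^x(\theta)$ start at $x$ and increase by one at a
rate equal to its current value. The following facts are standard; see
\citet[Lemma A.1]{wang} for noninteger $x$. For integers $j\ge0$,
\begin{equation}\label{eq:nb}
 \PP\{B^x(\theta)=x+j\}=\frac{\rise xj}{j!}e^{-x\theta}(1-e^{-\theta})^j,
 \qquad\E\rise{B^x(\theta)}j=\rise xje^{j\theta}.
\end{equation}
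The increment $B^x(\theta)-x$ has factorial moments
$\rise xj(e^\theta-1)^j$ and variance at most $xe^{2\theta}$. As
$\theta\to\infty$, $e^{-\theta}B^x(\theta)$ converges in $L^2$ to a
variable distributed as $G_x$. If $\phi$ has polynomial growth and
$H(x)=\E\phi(B^x(\theta))$, the backward and forward equations give two
expressions for $\partial_\theta H$, whence
\begin{equation}\label{eq:commute}
 x\nabla H(x)=\E\bigl[B^x(\theta)\,\nabla\phi(B^x(\theta))\bigr].
\end{equation}
A beta integral in~\eqref{eq:nb} and a telescoping sum in~\eqref{eq:pi}
give, respectively,
\begin{equation}\label{eq:pi-tail}
\begin{split}
 \pi_x&=\int_0^\infty pe^{-p\theta}\,\PP\{B^r(\theta)=x\}\dd\theta,\\
 \sum_{y\ge x}\pi_y&=\beta^p\frac{\Gamma(x)}{\Gamma(x+p)}
       =\beta^px^{-p}\{1+O(1/x)\}.
\end{split}
\end{equation}
The first identity also shows that $\sum_xx\pi_x=rp/(p-1)=mp$, so $q$ is
a probability law.

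\section{Variance calculations}\label{sec:values}
\subsection{The effect of one edge}
Put $\varpi_a(x)=a^xe^{-a}/\Gamma(x+1)=\PP(G_{x+1}>a)-\PP(G_x>a)$. With
$a=\beta u^\alpha$,
\begin{equation}\label{eq:xi-parts}
 \xi_u^{\one_{(1,\infty)}}(x)=\varpi_a(x),\qquad
 \xi_u^{\log_+}(x)=\int_a^\infty\varpi_s(x)\frac{\dd s}s
       =\frac{\PP(G_x>a)}x.
\end{equation}
The last identity below recovers the variance of \citet{wang} in the form
used in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:identities}
For $h=\log_+-\alpha\one_{(1,\infty)}$,
\[
 \xi_u^h=\xi_u,\qquad m\,q\xi_u=\alpha\,\PP(G_r>\beta u^\alpha),\qquad
 m\int_0^\infty\Var_q(\xi_u)\dd u=V_m.
\]
\end{lemma}

\begin{proof}
The first identity follows from~\eqref{eq:xi-parts}. Since
$mq_x=\beta^p\Gamma(x+1)/\Gamma(x+p+1)$, telescoping gives
\[
 m\,q\varpi_a=\beta^pa^{-p}\sum_{x\in\St}\varpi_a(x+p)
       =\beta^pa^{-p}\,\PP(G_{r+p}\le a).
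\]
Integration by parts then yields
$\int_a^\infty m\,q\varpi_s\dd s/s=\alpha m\,q\varpi_a+\alpha\PP(G_r>a)$,
which is the second identity.

For fixed $x$, put $F(u)=\PP(G_x>\beta u^\alpha)/x$. Then
$uF'(u)=-\alpha\varpi_a(x)$ and
$\xi_u(x)^2=(F+uF')^2=(uF^2)'+\alpha^2\varpi_a(x)^2$. The derivative
integrates to zero, so
\begin{align*}
 mq_x\int_0^\infty\xi_u(x)^2\dd u
 &=\frac{\alpha\,2^{-2x-p}\,\Gamma(2x+p)}{\Gamma(x+1)\Gamma(x+p+1)}\\
 &=2\alpha^2\{I_{1/2}(x+p+1,x+1)-I_{1/2}(x+p,x)\}.
\end{align*}
The second equality uses the recurrence
\[
 I_{1/2}(s+1,t+1)-I_{1/2}(s,t)
 =\frac{(s-t)\,\Gamma(s+t)}{2^{s+t+1}\,\Gamma(s+1)\Gamma(t+1)},
\]
obtained by raising one parameter at a time. Write $I=I_{1/2}(r+p,r)$.
Since $I_{1/2}(x+p,x)\to1/2$, summation over $x$ gives
$m\int_0^\infty q(\xi_u^2)\dd u=\alpha^2(1-2I)$. If $G_r'$ is an
independent Gamma variable of shape $r$, then
\[
 \int_0^\infty\PP(G_r>\beta u^\alpha)^2\dd u
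 =2\beta^{-p}\,\E[G_r^p;\,G_r<G_r']=2\PP(G_{r+p}<G_r')=2I.
\]
Thus $m\int_0^\infty(q\xi_u)^2\dd u=2\alpha^2I/m$, and subtraction
gives~\eqref{eq:Vm}.
\end{proof}

\subsection{Comparison with independent observations}
\begin{proof}[Proof of Corollary~\ref{cor:iid}]
With $I=I_{1/2}(r+p,r)$, we have $mV_m/\alpha^2=(m+1)(1-2I)-1$. Put
$s=2r+p$. If $U$ has law $\mathrm{Beta}(r+p,r)$, the density of
$\frac12\log\{U/(1-U)\}$ is proportional to $e^{py}(\cosh y)^{-s}$. Hence
\[
 1-2I=\frac{\int_0^\infty\tanh(py)\cosh(py)(\cosh y)^{-s}\dd y}
           {\int_0^\infty\cosh(py)(\cosh y)^{-s}\dd y}.
\]
Both $\tanh(py)$ and $e^{sy^2/2}(\cosh y)^{-s}$ increase on $(0,\infty)$.
By Chebyshev's association inequality, replacing $(\cosh y)^{-s}$ by
$e^{-sy^2/2}$ can only lower the ratio. This gives
$1-2I\ge2\Phi(p/\sqrt s)-1$. Moreover,
\[
 \frac s{p^2}=(2m+1)\alpha-2m\alpha^2\le\frac{(2m+1)^2}{8m},
\]
so $p/\sqrt s\ge z_m=\sqrt{8m}/(2m+1)$. For $m\ge3$ we have
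$z_m^2\le24/49$, and therefore
\[
 1-2I\ge\sqrt{2/\pi}\,z_m(1-z_m^2/6)>0.73\,z_m.
\]
Since $(m+1)z_m>\sqrt{2m}$, it follows that $mV_m/\alpha^2>\sqrt m-1$,
which settles $m\ge4$. For $m=3$, $0.73\cdot4z_3>2.04$ gives
$mV_m>\alpha^2$. Theorem~\ref{thm:range}(ii) supplies the convention.
\end{proof}

\end{document}
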